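# A DATA-RATE THEOREM FOR THE EXISTENCE OF RISK PROBABILITY OPTIMAL POLICIES IN DISCOUNTED PIECEWISE DETERMINISTIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask which condition on the dynamics guarantees that some policy minimizes the probability that the discounted reward does not exceed a target. The process is non-explosive, with a Borel state space and finitely many actions. The discount rate is bounded away from zero, and the reward rate is nonnegative and at most a constant multiple of it. These assumptions alone do not suffice.

We introduce a capacity, which measures the information that the actions can carry per unit of accumulated discount. If information rate one cannot be sustained, the optimality equation yields an optimal stationary policy for almost every target. The exceptional targets have Hausdorff dimension at most the capacity. For positive jump rates the condition is necessary and the bound is sharp, provided that rewards may depend on an auxiliary state which does not influence the dynamics. For a constant discount rate $\alpha$ and jump rates $q_a>0$ depending only on the action, with all actions always available, the condition is the Kraft inequality $\sum_a e^{-\alpha/q_a}\le1$.

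*Keywords:* piecewise deterministic Markov decision processes, risk probability criterion, optimal policy, data-rate theorem, Hausdorff dimension

*Classification:* 90C40, 93E20, 28A78

## 1. INTRODUCTION

A piecewise deterministic Markov decision process (PDMDP) follows a deterministic flow between random jumps. Under the risk probability criterion, the controller minimizes $P(R\le\lambda)$, where $R$ is the total discounted reward and $\lambda$ is a target. The basic questions are whether the minimum is attained and whether the optimality equation finds a minimizer. Earlier work falls into three groups.

(i) *Discrete time.* White [16] derived the optimality equation. Wu and Lin [18] found an error in the existence argument and left existence open in general. Ohtsubo and Toyonaga [11] gave sufficient conditions. Recently Bertrand et al. [1] computed $P(R=\lambda)$ for finite Markov chains with rational data, and used it to control truncation errors.

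(ii) *First passage conditions.* For continuous-time Markov decision processes (CTMDPs) [6] and for PDMDPs [15], existence was obtained when the process is non-explosive and eventually reaches a given set.

(iii) *Non-explosion alone.* Huo, Cui and Wen [5, Theorem 3.10] state that the first passage condition can be dropped for PDMDPs. A semi-Markov version appears in [14].

The proof of [5, Theorem 3.7(b)] infers $P(S_n<\infty)\to0$ from non-explosion, where $S_n$ is the $n$th jump time. This inference fails for a Poisson process, and Example 4.2 below shows that the existence statement is false too. The question behind [5] therefore remains: what must be assumed about the jumps when there is no absorption?

The answer involves information. The remaining target obeys the unstable equation $\dot\Lambda=\alpha\Lambda-r$. A policy derived from the optimality equation can fail only by keeping $\Lambda$ bounded forever, so that $R$ lands exactly on the target. To do this for many targets, the actions must transmit the digits of the target as fast as discounting magnifies them.

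We assume finitely many actions, non-explosion, $\inf\alpha>0$ and $0\le r\le\bar r\alpha$ for a constant $\bar r$. Condition (D), defined in Section 2, says that such transmission is impossible, and $C(x)$ is the corresponding capacity. There are three main results.

(i) Under (D), every stationary policy attaining the minimum in the optimality equation is optimal for almost every target. In general, the exceptional targets have Hausdorff dimension at most $C(x)$ (Theorem 3.3). For a CTMDP satisfying (D) at all states, at most $|A(x)|$ targets are exceptional (Theorem 3.4).

(ii) For every dynamics with positive jump rates, (D) is necessary and sufficient for almost-everywhere existence under all reward structures with memory. The supremum of the dimensions of the sets of targets without an optimal policy is exactly $\min\{1,C(x)\}$ (Theorem 3.6).

(iii) A Bellman inequality bounds the capacity, and determines it in the case of equality (Theorem 3.7). With $K$ actions, a constant jump rate $q$ and a constant discount rate $\alpha$, the capacity is $q\ln K/\alpha$, and (D) reads $q\ln K\le\alpha$.

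Several ideas are borrowed. That stabilization requires a minimal data rate is well known [17, 10, 8], and the proof of Theorem 3.3 is related to the volume arguments of that theory [7]. We also use arithmetic coding [2]. The equation in Corollary 3.8 has the form of Shannon's capacity equation for symbols of unequal duration [13], and (13) is of the soft Bellman type [19]. The difference between conserving the value and attaining it goes back to Dubins and Savage [3]. To our knowledge, neither the link between data rates and the existence of optimal policies nor the dimension formula has appeared before.

Section 2 sets up the model, Section 3 contains the theorems and their proofs, and Section 4 gives two examples.

## 2. THE CONTROL MODEL

As in [5], the model is a tuple

$$\{E,\ (A(x)\subseteq A,\ x\in E),\ q(dy|x,a),\ \phi(x,t),\ r(x,a),\ \alpha(x)\}.\tag{1}$$

(a) $E$ is a Borel space.

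(b) $A$ is a set of $K<\infty$ actions. The sets $A(x)$ are nonempty, and each set $\{x:a\in A(x)\}$ is Borel.

(c) $q$ is a conservative transition rate kernel, defined for $(x,a)\in E\times A$. We write $q^+(D|x,a)=q(D\setminus\{x\}|x,a)$ and $q_x(a)=q^+(E|x,a)<\infty$.

(d) $\phi$ is a Borel semiflow on $E$, continuous in $t$. The model is a CTMDP if $\phi(x,t)\equiv x$.

(e) The reward rate $r\ge0$ is Borel on $E\times A$.

(f) The discount rate $\alpha$ is Borel, and $\inf\alpha>0$.

The functions $\alpha(\phi(x,t))$ and $q_{\phi(x,t)}(a)$ are assumed locally integrable in $t$. The tuple without $r$ is called the *dynamics*.

An action $a_n\in A(X_n)$ is chosen at time $S_n=\theta_1+\dots+\theta_n$ and held until the next jump. The history is $h_n=(X_0,a_0,\theta_1,X_1,\dots,a_{n-1},\theta_n,X_n)$. Given $h_n$ with $X_n=x$, and given $a_n=a$, the pair $(\theta_{n+1},X_{n+1})$ has law

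$$\exp\Big(-\int_0^tq_{\phi(x,u)}(a)\,du\Big)\,q^+(dy|\phi(x,t),a)\,dt.\tag{2}$$

Any missing mass is placed at $(\infty,\Delta)$, where $\Delta$ is a cemetery with a single action. For $S_n\le t<S_{n+1}$ put $\xi_t=\phi(X_n,t-S_n)$ and $a(t)=a_n$. Define

$$\Gamma(t)=\int_0^t\alpha(\xi_u)\,du,\qquad R(t)=\int_0^te^{-\Gamma(u)}r(\xi_u,a(u))\,du,$$

and $\Gamma_n=\Gamma(S_n)$, $R_n=R(S_n)$, $R=\lim_nR_n$. Thus $\Gamma_n=\infty$ when $S_n=\infty$. The remaining target is $\Lambda_n=e^{\Gamma_n}(\lambda-R_n)$, with $\infty\cdot0=0$.

**Definition 2.1.** A *policy* $\sigma$ is a sequence of Borel kernels $\sigma(a|h_n)$ on $A(X_n)$. It induces a law $P_x^\sigma$ with expectation $\mathbb E_x^\sigma$. A *stationary* policy has $a_n=f(X_n,\Lambda_n)$ for a Borel map $f$. Put

$$U^\sigma(x,\lambda)=P_x^\sigma(R\le\lambda),\qquad U^*(x,\lambda)=\inf_\sigma U^\sigma(x,\lambda).$$

A policy attaining the infimum is *optimal* at $(x,\lambda)$. Let $\mathcal N(x)$ be the set of targets at which no policy is optimal, and let

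$$\mathcal T(x)=\{\lambda:\ P_x^\sigma(R=\lambda)>0\text{ for some }\sigma\}.$$

Drawing all random numbers in advance writes any policy as a mixture of deterministic ones. So if some policy is optimal, a deterministic one is.

**Definition 2.2.** The information carried by the first $n$ actions of $\sigma$ is

$$H_n=-\sum_{k<n}\ln\sigma(a_k|h_k).$$

A number $s>0$ is *sustainable* at $x$ if, for some $\sigma$,

$$P_x^\sigma\Big(\inf_n\,(H_n-s\Gamma_n)>-\infty\Big)>0.\tag{3}$$

The *capacity* $C(x)$ is the supremum of the sustainable numbers, with $\sup\emptyset=0$. *Condition* (D) *holds at* $x$ if $1$ is not sustainable at $x$.

Positive numbers below a sustainable one are sustainable. Hence (D) holds if $C(x)<1$ and fails if $C(x)>1$. Neither notion involves the rewards.

**Remark 2.3.** For deterministic policies $H_n=0$, and (D) only asks that $\Gamma_n\to\infty$. When $\alpha$ is bounded, this is non-explosion. So (D) is a quantitative form of the hypothesis of [5].

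The next definition allows rewards to have memory, as they do under a contract whose payments depend on earlier events.

**Definition 2.4.** An *extension* of given dynamics is a model (1) on $E\times Y$, with $Y$ a Borel space, such that:

- the action sets and the discount rate at $(x,y)$ are $A(x)$ and $\alpha(x)$;
- the first coordinate of its flow is $\phi$;
- its jump kernel satisfies $\hat q^+(D\times Y|(x,y),a)=q^+(D|x,a)$ for Borel $D\subseteq E$.

We call $y$ the *ledger*. The reward may depend on the ledger, but the ledger affects neither the jump times nor the motion in $E$.

## 3. MAIN RESULTS

The process $Z_n=(X_n,\Lambda_n)$ is a controlled Markov chain on $(E\times\mathbb R)\cup(\{\Delta\}\times\{-\infty,0,\infty\})$, and the three cemetery points are absorbing. For $z=(x,\lambda)$ and bounded Borel $U$, set

$$M^aU(z)=\mathbb E[U(Z_1)\mid Z_0=z,\ a_0=a],\qquad MU(z)=\min_{a\in A(x)}M^aU(z),$$

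and $M^fU(z)=M^{f(z)}U(z)$. The optimality equation is $U=MU$, as in [5].

**Assumption 3.1.** (a) $P_x^\sigma(S_n\to\infty)=1$ for all $x$ and $\sigma$.

(b) There is a constant $\bar r$ with $r(x,a)\le\bar r\alpha(x)$ for all $x,a$.

Under this assumption, almost surely,

$$R_n\uparrow R,\qquad R_n+\bar re^{-\Gamma_n}\downarrow R.\tag{4}$$

Let $\mathcal U$ be the class of Borel functions $U$ with values in $[0,1]$ such that $U=0$ for $\lambda<0$, $U=1$ for $\lambda>\bar r$, and $U(\Delta,0)=1$. Put $U_0=I_{\{\lambda\ge0\}}$ and $U_n=M^nU_0$, and set $U^*=U_0$ at the cemetery.

The first lemma is of a familiar kind (compare [11, 1]). It says that dynamic programming can fail only through the event $\{R=\lambda\}$.

**Lemma 3.1.** Suppose that Assumption 3.1 holds.

(a) $U_n\downarrow U^*$, $U^*\in\mathcal U$ and $U^*=MU^*$.

(b) The function $\varepsilon(x,\lambda)=\sup_\sigma P_x^\sigma(R=\lambda)$, with $\varepsilon(\Delta,\lambda)=I_{\{\lambda=0\}}$, is Borel and satisfies $\varepsilon=\max_aM^a\varepsilon$. One stationary policy $f^\circ$ attains the supremum everywhere. In particular, $\mathcal T(x)$ is Borel.

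(c) Let $z=(x,\lambda)$ with $\lambda\notin\mathcal T(x)$. Then:

1. $M^nU(z)\to U^*(z)$ for every $U\in\mathcal U$, so all solutions of $U=MU$ in $\mathcal U$ agree at $z$;
2. every stationary $f$ with $M^fU^*=MU^*$ is optimal at $z$;
3. if $M^{f_n}U_n=MU_n$ for each $n$, then $U^{f_n}(z)\to U^*(z)$.

Since $A$ is finite, a policy as in 2 exists. Hence $\mathcal N(x)\subseteq\mathcal T(x)$.

*Proof.* Let $O_n=\{0\le\Lambda_n\le\bar r\}=\{R_n\le\lambda\le R_n+\bar re^{-\Gamma_n}\}$. By (4), these events decrease to $\{R=\lambda\}$, and

$$|U(Z_n)-I_{\{R\le\lambda\}}|\le I_{O_n}\qquad(U\in\mathcal U).\tag{5}$$

Backward induction gives $M^nU(z)=\min_\sigma\mathbb E_x^\sigma U(Z_n)$. It also shows that $\varepsilon_n(z)=\max_\sigma P_x^\sigma(O_n)$ is Borel and that $\varepsilon_{n+1}=\max_aM^a\varepsilon_n$.

(a) The variables $U_0(Z_n)=I_{\{R_n\le\lambda\}}$ decrease to $I_{\{R\le\lambda\}}$. Exchanging the infima over $n$ and $\sigma$ gives $U_n\downarrow U^*$, and $U^*\in\mathcal U$ by (4). Now let $n\to\infty$ in $U_{n+1}=MU_n$.

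(b) The $\varepsilon_n$ decrease to a Borel function $\varepsilon_\infty\ge\varepsilon$, and $\varepsilon_\infty=\max_aM^a\varepsilon_\infty$. Let $f^\circ$ be a Borel maximizer. As $\varepsilon_\infty\le\varepsilon_0$,

$$\varepsilon_\infty(z)=\mathbb E_x^{f^\circ}\varepsilon_\infty(Z_n)\le P_x^{f^\circ}(O_n)\to P_x^{f^\circ}(R=\lambda).$$

Thus $\varepsilon_\infty=\varepsilon$, and $f^\circ$ attains it.

(c) Here $\varepsilon_n(z)\to0$. By (5), $|M^nU(z)-U^*(z)|\le\varepsilon_n(z)$, which proves 1. For $f$ as in 2 we have $U^*(z)=\mathbb E_x^fU^*(Z_n)$, so $U^f(z)-U^*(z)\le\varepsilon_n(z)$.

For 3, put $\delta_n=\max_aM^a(U_n-U^*)$. Then $\delta_n\downarrow0$ and $M^{f_n}U^*\le MU_n\le U^*+\delta_n$. The law of $h_k$ under any policy is at most $K^k$ times its law under the uniformly randomizing policy $\upsilon$. So, for each fixed $m$,

$$U^{f_n}(z)\le\mathbb E_x^{f_n}U^*(Z_m)+\varepsilon_m(z)\le U^*(z)+\sum_{k<m}K^k\,\mathbb E_x^{\upsilon}\delta_n(Z_k)+\varepsilon_m(z).$$

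Let $n\to\infty$, and then $m\to\infty$. □

**Lemma 3.2.** (a) Let $\rho(a|h_n)\ge0$ be Borel, with $\sum_a\rho(a|h_n)\le1$. Under every policy, almost surely,

$$\sup_n\Big(H_n+\sum_{k<n}\ln\rho(a_k|h_k)\Big)<\infty.$$

(b) An extension has the same sustainable numbers at $(x,y)$ as the original dynamics at $x$. It inherits non-explosion.

(c) Let $\mu$ be a probability measure on $\mathbb R$, and let $\pi^v$ be deterministic policies, jointly Borel in $v$ and the history. Draw $V$ from $\mu$ and then use $\pi^V$; call the joint law $\mathbb P$. Put $C_n=\{v:\pi^v(h_k)=a_k\text{ for all }k<n\}$ and

$$\sigma(a|h_n)=\mu\{v\in C_n:\pi^v(h_n)=a\}/\mu(C_n),$$

with an arbitrary choice when $\mu(C_n)=0$. Then the history has law $P_x^\sigma$, and almost surely

$$\mu(C_n)=e^{-H_n},\qquad\mathbb P(V\in\cdot\mid h_n)=e^{H_n}\mu(\,\cdot\cap C_n).\tag{6}$$

*Proof.* (a) The product $\prod_{k<n}\rho(a_k|h_k)/\sigma(a_k|h_k)$ is a nonnegative supermartingale, so it is almost surely bounded.

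(b) Original policies are also policies of the extension. Conversely, let $\hat\sigma$ be a policy of the extension, with information $\hat H_n$. Let $\sigma(\cdot|h_n)$ be the conditional law of $a_n$ given the projected history $h_n$. By Definition 2.4, the projected history has law $P_x^\sigma$, which gives non-explosion. Part (a), applied in the extension with $\rho=\sigma$, gives $\sup_n(\hat H_n-H_n)<\infty$. So (3) for $\hat\sigma$ implies (3) for $\sigma$.

(c) Let $\nu_n$ be the measure on histories built from (2) and counting measure on the actions. The law of $h_n$ is $I_{C_n}(v)\,\nu_n$ under $\pi^v$. Under $\sigma$ it is $\mu(C_n)\,\nu_n$, because the product of the action probabilities telescopes to $\mu(C_n)$. All the assertions follow. □

Write $\mathcal H^s$ for $s$-dimensional Hausdorff measure and $\dim$ for Hausdorff dimension.

**Theorem 3.3.** Suppose that Assumption 3.1 holds. If $s\in(0,1]$ is not sustainable at $x$, then $\mathcal H^s(\mathcal T(x))=0$. Consequently

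$$\dim\mathcal N(x)\le\dim\mathcal T(x)\le\min\{1,C(x)\}.$$

If (D) holds at $x$, then all conclusions of Lemma 3.1(c) hold for Lebesgue almost every target.

*Proof.* Suppose that $\mathcal H^s(\mathcal T(x))>0$. Frostman's lemma [9, Theorem 8.8] states that a Borel set of positive $\mathcal H^s$ measure carries a probability measure $\mu$ with $\mu(J)\le c|J|^s$ for all intervals $J$. Take such a $\mu$ on $\mathcal T(x)$. Apply Lemma 3.2(c), where $\pi^v$ is the policy $f^\circ$ started with target $v$.

The event $F=\{R=V\}$ has probability $\int\varepsilon(x,v)\,\mu(dv)>0$. On $F$, the point $V$ lies in $[R_n,R_n+\bar re^{-\Gamma_n}]$, an interval determined by $h_n$. Hence (6) gives

$$\mathbb P(F\mid h_n)\le c\,\bar r^{\,s}\,e^{H_n-s\Gamma_n}.\tag{7}$$

The left side is a bounded nonnegative martingale with positive mean, so its limit is positive with positive probability. A nonnegative martingale that reaches zero stays there. Therefore $\inf_n\mathbb P(F\mid h_n)>0$ with positive probability, and (7) shows that $s$ is sustainable. This proves the first assertion, and the others follow from it. □

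If the new state does not record the jump time, a single jump removes almost all of the exceptional set.

**Theorem 3.4.** Suppose that Assumption 3.1 holds and that (D) holds at every state.

(a) Suppose that, for each $a\in A(x)$, the measures $q^+(\cdot|\phi(x,t),a)$, $t\ge0$, are absolutely continuous with respect to one $\sigma$-finite measure. Then $\mathcal T(x)$ is countable.

(b) In a CTMDP, $\mathcal T(x)\subseteq\{r(x,a)/\alpha(x):a\in A(x)\}$.

*Proof.* Fix $a$, and let $m$ be the dominating measure. Compute $\Gamma(t)$ and $R(t)$ along the flow from $x$ under $a$, and put $\Lambda_\lambda(t)=e^{\Gamma(t)}(\lambda-R(t))$. This function is locally absolutely continuous, with derivative $\alpha\Lambda_\lambda-r$ almost everywhere. The sets

$$J_\lambda=\{t:\ \alpha(\phi(x,t))\Lambda_\lambda(t)=r(\phi(x,t),a)\}$$

are disjoint for distinct $\lambda$. So only countably many of them have positive measure.

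Suppose that $J_\lambda$ is null and $\lambda\ne R(\infty)$. The derivative of an absolutely continuous function vanishes almost everywhere on the preimage of a null set [12]. Each $\mathcal T(y)$ is null by Theorem 3.3, so $\{t:\Lambda_\lambda(t)\in\mathcal T(y)\}$ is null for every $y$. By Fubini's theorem, $\varepsilon(y,\Lambda_\lambda(t))=0$ for $dt\otimes m$-almost all $(t,y)$. If no jump occurs, then $\Lambda_1=\pm\infty$. Hence $M^a\varepsilon(x,\lambda)=0$ by (2), and Lemma 3.1(b) gives (a).

In a CTMDP take $m=q^+(\cdot|x,a)$. Then $R(\infty)=r(x,a)/\alpha(x)$, and $J_\lambda$ is empty for every other $\lambda$. This gives (b). □

We turn to necessity. Making $\mathcal T(x)$ large is not enough, since optimal policies must actually fail to exist. We construct a contract that forces an optimal controller to spell out the target forever.

Fix $x$ and a policy $\sigma$. Along a history define nested intervals $I_n=[u_n,w_n)$, starting with $I_0=[0,1)$. At $h_n$, list the actions with $\sigma(a|h_n)>0$ in nondecreasing order of probability, breaking ties by a fixed order. Give them the *ranks* $0,1,\dots$. Cut $I_n$ from left to right into half-open pieces proportional to these probabilities, and let $I_{n+1}$ be the piece of the chosen action. The ordering ensures that

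$$|I_n|=e^{-H_n},\qquad w_{n+1}-u_n\le Ke^{-H_{n+1}}.\tag{8}$$

For $v\in[0,1)$, let $\pi^v$ always choose the action whose piece contains $v$. By Lemma 3.2(c), with $C_n=I_n$,

$$P_x^\sigma=\int_0^1P_x^{\pi^v}\,dv.\tag{9}$$

Fix also a strictly increasing function $G$ on $[0,1]$ with $G(0)=0$, and numbers $\bar r>G(1)$ and $\eta\in(0,1/4]$. Put

$$\Omega_G=\{G(w_{n+1})-G(u_n)<\bar re^{-\Gamma_{n+1}}\text{ for all }n\ge0\},\qquad\beta(v)=P_x^{\pi^v}(\Omega_G).$$

**Lemma 3.5.** Suppose that the dynamics are non-explosive and all rates $q_y(a)$ are positive. There is an extension with reward rate $0\le\hat r\le\bar r\alpha$, and a state $\hat x=(x,y_0)$, such that for every $v\in[0,1)$ and $\lambda=G(v)$:

(a) $U^*(\hat x,\lambda)\le\eta$;

(b) every stationary $f$ with $M^fU^*=MU^*$ has $U^f(\hat x,\lambda)\ge(1-2\eta)\beta(v)$;

(c) if $\beta(v)>0$, no policy is optimal at $(\hat x,\lambda)$.

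*Proof.* **Step 1: the contract.** An account is *open*, *settled* or *cancelled*. It carries a nondecreasing amount $B(t)$, the total present value awarded so far. At time $0$ it is open and $B(0)=0$.

Suppose that the account is open at $S_n$, with $B(S_n)=G(u_n)$. An action without a rank cancels it at once. An action of rank $j$ determines $w_{n+1}$ and a *deadline* $\tau_n$, defined along the flow by

$$\bar re^{-\Gamma(\tau_n)}=G(w_{n+1})-G(u_n).$$

The account will be open at $S_n$, for $n\ge1$, only if $S_n<\tau_{n-1}$. In that case

$$\bar re^{-\Gamma_n}>G(w_n)-G(u_{n-1})\ge G(w_{n+1})-G(u_n).$$

For $n=0$ use $\bar r>G(1)$. Thus $S_n<\tau_n<\infty$. Since the rates are positive, the conditional probability $p_n(j)$ of a jump before the deadline is positive. Set

$$\eta_0=\eta,\qquad\eta_{n+1}=\frac{\eta_n}{2K}\min_jp_n(j).$$

Note that $\eta_{n+1}$ is a function of $h_n$. The amount $B$ stays constant until $S_{n+1}\wedge\tau_n$, and then one of two rules applies.

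- If $S_{n+1}\ge\tau_n$, the account is settled at $\tau_n$. The amount $B$ becomes $G(w_{n+1})$, and the account never changes again.
- If $S_{n+1}<\tau_n$, an independent coin cancels the account at $S_{n+1}$ with probability $2j\eta_{n+1}/p_n(j)\le\eta_n$. Otherwise the account stays open and $B$ becomes $G(u_{n+1})$.

Given the past and the rank $j$, cancellation at $S_{n+1}$ therefore has probability exactly $2j\eta_{n+1}$. The reward rate is $\bar r\alpha(\xi_t)$ while $R(t)<B(t)$ and the account is not cancelled. Otherwise it is zero. In particular, $R(t)\le B(t)$.

This defines an extension. The ledger stores the history at the last jump, the results of the coins, and the time elapsed since that jump. The flow advances the elapsed time, and each jump updates the ledger. The reward rate and the coin probabilities are Borel functions of the ledger and the action being held. On ledgers that cannot arise from $\hat x$, set them to zero.

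**Step 2: an account that is never cancelled is paid in full.** With $B(0-)=0$, we claim that

$$B(\infty)\le B(t-)+\bar re^{-\Gamma(t)}\qquad(t\ge0).\tag{10}$$

This is clear at $t=0$ and after settlement. By non-explosion, every other $t$ lies in $(S_n,S_{n+1}\wedge\tau_n]$ for some stage $n$ at which the account is open. There $B(t-)=G(u_n)$ and $B(\infty)\le G(w_{n+1})$, so (10) follows from $t\le\tau_n$.

If $R(t)=B(t-)$ for arbitrarily large $t$, then $R=B(\infty)$. Otherwise, by left continuity, there is a last such time $t^*$. Payment runs at the full rate after $t^*$, so $R=B(t^*-)+\bar re^{-\Gamma(t^*)}\ge B(\infty)$. In both cases $R=B(\infty)$.

**Step 3: a nearly safe rule.** Suppose that the account is open at $S_n$ and $w_n>v$. The *top rule* always chooses the highest rank, so it keeps $w_k=w_n$ for $k\ge n$. If the account is later settled, then $B(\infty)=G(w_n)$. The same holds if it stays open forever, since then

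$$G(w_n)-G(u_k)<\bar re^{-\Gamma_{k+1}}\to0.$$

By Step 2, $R=G(w_n)>\lambda$ unless the account is cancelled. The conditional risk of the top rule is thus at most

$$2(K-1)\,\eta_n\sum_{i\ge1}(2K)^{-i}\le\eta_n.\tag{11}$$

Taking $n=0$ proves (a).

**Step 4: only one action can be optimal.** Call stage $n$ *live* if the account is open at $S_n$ and $v\in I_n$. Let $j^*$ be the rank whose piece contains $v$. Until $S_{n+1}\wedge\tau_n$ we have $R(t)\le G(u_n)\le\lambda$, so a cancellation at this stage implies $R\le\lambda$. We compare the conditional risks of the actions.

- An action without a rank has risk $1$. So does a rank $j<j^*$, because then $R\le G(w_{n+1})\le\lambda$.
- A rank $j>j^*$ has risk at least $2j\eta_{n+1}\ge(2j^*+2)\eta_{n+1}$, whatever is done afterwards.
- Rank $j^*$ followed by the top rule has risk at most $(2j^*+1)\eta_{n+1}<1$. This follows from (11) and the fact that settlement pays $G(w_{n+1})>\lambda$.

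The least conditional risk after choosing $a$ is $M^aU^*(Z_n)$. So $j^*$ is the unique minimizer in the optimality equation at every live stage.

An optimal deterministic policy must also choose $j^*$ at almost every live stage. Otherwise, for some $n$, it deviates on a set of live histories of positive probability. Replacing it there by $j^*$ and the top rule would strictly lower its risk.

Stage $0$ is live, and after the choice $j^*$ the next stage is live if the account is still open. Hence both kinds of policy agree with $\pi^v$ as long as the account is open.

**Step 5: that action, repeated forever, is not optimal.** Under $\pi^v$, let $\kappa$ be the probability of cancellation and $\beta'$ the probability that the account stays open forever. Given a projected history in $\Omega_G$, the cancellation probabilities sum to at most $\sum_n\eta_n\le2\eta$. Therefore $\beta'\ge(1-2\eta)\beta(v)$.

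If the account stays open forever, then $R=\lim_nG(u_n)\le\lambda$. Cancellation also gives $R\le\lambda$, while settlement gives $R>\lambda$. So the risk of $\pi^v$ is $\kappa+\beta'$, which proves (b).

Now follow $\pi^v$ for $n$ stages and then use the top rule. By (11), this has risk at most $\kappa+\eta(2K)^{-n}$. Hence $U^*(\hat x,\lambda)\le\kappa$. If $\beta(v)>0$, then $\pi^v$ is not optimal, and Step 4 gives (c). □

**Theorem 3.6 (data-rate theorem).** Suppose that the dynamics are non-explosive and all rates $q_y(a)$ are positive. Fix $x\in E$. Consider all extensions that satisfy Assumption 3.1(b) for some $\bar r$, and all initial states $\hat x$ with first coordinate $x$.

(a) Condition (D) holds at $x$ if and only if, for every such extension and every $\hat x$, an optimal policy exists for almost every target.

(b) The supremum of $\dim\mathcal N(\hat x)$ over these extensions and states equals $\min\{1,C(x)\}$.

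*Proof.* Sufficiency in (a) and the upper bound in (b) follow from Lemma 3.2(b) and Theorem 3.3.

Suppose that (D) fails. Take $\sigma$ satisfying (3) with $s=1$, and let $G(v)=v$. By (8), $P_x^\sigma(\Omega_G)>0$ for large $\bar r$. By (9), the set $\{v:\beta(v)>0\}$ has positive measure, and Lemma 3.5(c) places it inside $\mathcal N(\hat x)$. This proves (a).

For (b), let $0<s<s'<\min\{1,C(x)\}$, and take $\sigma$ satisfying (3) for $s'$. Let $b_k(v)$ be the binary digits of $v$, using the terminating expansion for dyadic $v<1$ and $b_k(1)=1$. Put

$$G(v)=\sum_{k\ge1}b_k(v)\,2^{-k/s}.$$

Since $2^{-1/s}<1/2$, there are constants $c_1,c_2>0$ with the following property. If $v<v'$ first differ in digit $k$, then

$$c_12^{-k/s}\le G(v')-G(v)\le c_22^{-k/s}.$$

Also $v'-v\le2^{1-k}$. Thus $G$ is strictly increasing, and its inverse is Hölder continuous with exponent $s$. It follows that $G$ maps sets of positive measure to sets of dimension at least $s$.

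Since $s'/s>1$, the Borel–Cantelli lemma gives, for almost every $v$, a constant $c_v>0$ such that $\operatorname{dist}(v,2^{-k}\mathbb Z)\ge c_v2^{-ks'/s}$ for all $k\ge1$. If two numbers first differ in digit $k$, the closed interval between them meets $2^{-k}\mathbb Z$. So for almost every $v$ there is $L_v<\infty$ with

$$|G(v')-G(v)|\le L_v|v'-v|^{1/s'}\qquad(v'\in[0,1]).$$

In the mixture (9), the uniform variable $V$ lies in $[u_n,w_{n+1})$. Hence (8) gives, almost surely,

$$G(w_{n+1})-G(u_n)\le2L_V\big(Ke^{-H_{n+1}}\big)^{1/s'}\qquad\text{for all }n.$$

On the event in (3), the right side is $O(e^{-\Gamma_{n+1}})$. So again $P_x^\sigma(\Omega_G)>0$ for large $\bar r$, and $\{v:\beta(v)>0\}$ has positive measure. By Lemma 3.5(c), its image under $G$ lies in $\mathcal N(\hat x)$. Therefore $\dim\mathcal N(\hat x)\ge s$. □

It remains to compute the capacity from the data. For bounded Borel $\psi$ on $E$, put $\psi(\Delta)=0$ and $Q\psi(x,a)=\mathbb E[\psi(X_1)\mid X_0=x,a_0=a]$.

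**Theorem 3.7.** Let $s>0$, let $\psi$ be bounded and Borel, and let $g(x,a)$ be Borel with $0<g_0\le g\le g_1<\infty$. Suppose that for all $x\in E$,

$$g(x,a)\,q_{\phi(x,t)}(a)\le\alpha(\phi(x,t))\qquad(a\in A(x),\ t\ge0),\tag{12}$$

$$\sum_{a\in A(x)}\exp\{Q\psi(x,a)-\psi(x)-s\,g(x,a)\}\le1.\tag{13}$$

Then $s$ is not sustainable at any state. If (12) and (13) are equalities throughout, then $C(x)=s$ for all $x$.

*Proof.* Fix $\sigma$, and write $\gamma_k=g(X_k,a_k)$, with $\gamma_k=g_0$ at the cemetery. Realize $\theta_{k+1}$ as the first time at which $\int_0^tq_{\phi(X_k,u)}(a_k)\,du$ reaches $\mathcal E_k$. Here $\mathcal E_k$ is a standard exponential variable, independent of $\mathcal G_k$, the $\sigma$-field generated by $h_k,a_k,\mathcal E_0,\dots,\mathcal E_{k-1}$. By (12), $\Gamma_n\ge\sum_{k<n}\gamma_k\mathcal E_k$.

Let $\rho(a|x)$ denote the summand in (13). Lemma 3.2(a) gives

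$$H_n-s\Gamma_n\le W_n+O(1),\tag{14}$$

where the $O(1)$ term is almost surely bounded in $n$, and

$$W_n=\sum_{k<n}\zeta_k,\qquad\zeta_k=s\gamma_k(1-\mathcal E_k)+\psi(X_{k+1})-Q\psi(X_k,a_k).$$

The process $W_n$ is a martingale, and $|\zeta_k+s\gamma_k\mathcal E_k|\le b:=sg_1+2\sup|\psi|$. For $y\ge0$ it follows that

$$\mathbb E[(-\zeta_k-y)^+\mid\mathcal G_k]\le s\gamma_ke^{(b-y)/(s\gamma_k)},\qquad P(-\zeta_k>y\mid\mathcal G_k)\ge e^{-(b+y)/(s\gamma_k)}.$$

The ratio of these two bounds is at most $b'=sg_1e^{2b/(sg_0)}$.

Fix $c>0$ and let $\tau=\inf\{n:W_n<-c\}$. Apply the bounds on $\{\tau>k\}$ with $y=W_k+c$, and sum over $k$. This gives

$$\mathbb E[-c-W_\tau;\ \tau<\infty]\le b'.$$

So $\sup_n\mathbb EW_{\tau\wedge n}^-<\infty$, and $W_{\tau\wedge n}$ converges almost surely. But $\limsup_k\mathcal E_k=\infty$, so $\zeta_k$ does not tend to zero. Hence $\tau<\infty$ almost surely. As $c$ was arbitrary, $\inf_nW_n=-\infty$. By (14), $s$ is not sustainable.

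In the case of equality, the jump rates along the flow are bounded away from zero, so $\Gamma_n=\sum_{k<n}\gamma_k\mathcal E_k$. Take $\sigma=\rho$. Then

$$H_n-s\Gamma_n=W_n+\psi(X_0)-\psi(X_n).$$

The conditional variances of the $\zeta_k$ are bounded, so $W_n/n\to0$. Also $\liminf_n\Gamma_n/n\ge g_0$. Therefore $H_n/\Gamma_n\to s$, and every smaller positive number is sustainable. □

Taking $\psi=0$ and $g(x,a)=1/c_a$ gives the following test.

**Corollary 3.8.** Let $K\ge2$, and suppose that $q_x(a)\le c_a\alpha(x)$ for all $x,a$, with constants $c_a>0$. Let $d>0$ solve $\sum_{a\in A}e^{-d/c_a}=1$. Then $C(x)\le d$, and (D) holds at every state if

$$\sum_{a\in A}e^{-1/c_a}\le1.\tag{15}$$

If $A(x)=A$ and $q_x(a)=c_a\alpha(x)$ throughout, then $C(x)=d$, and (D) is equivalent to (15).

**Remark 3.9.** (a) Theorem 3.7 determines the capacity of every finite communicating CTMDP with positive rates and at least two actions in each state. Take $g=\alpha(x)/q_x(a)$ and

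$$T_s\psi(x)=\ln\sum_{a\in A(x)} e^{Q\psi(x,a)-sg(x,a)}.$$

This map is monotone, commutes with adding constants, and has a strongly connected graph. By the theorem of Gaubert and Gunawardena [4] on such maps, $T_s\psi=\psi+\chi(s)$ for some $\psi$ and some constant $\chi(s)$. The function $\chi(s)=\lim_nT_s^n0(x)/n$ is Lipschitz, with $\chi(0)\ge\ln2$ and $\chi(s)\le\ln K-sg_0$. Its zero is the capacity.

(b) Condition (D) allows unbounded rates. Consider a queue with arrival rate at most $b$ and arbitrary finite service rates, started with $x$ customers. The number of jumps up to any time is at most $x$ plus twice the number of arrivals. Lemma 3.2(a) gives $H_n\le n\ln K+O(1)$. Hence $C(x)\le2b\ln K/\inf\alpha$.

**Remark 3.10.** Condition (D) is not necessary for one fixed reward function, as $r=0$ shows. Theorem 3.6 says that it is the weakest condition on the dynamics that works however the rewards are recorded. The extensions in that theorem use a flow, and we do not determine the exact threshold within the class of CTMDPs. Infinite action sets, and rewards violating Assumption 3.1(b), are not treated.

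## 4. EXAMPLES

The first example shows how abrupt the transition is. The second shows that non-explosion is insufficient even without a flow.

**Example 4.1.** (Decisions at Poisson times) Let the dynamics alternate between two states at rate $q$, under each of $K\ge2$ actions, with a constant discount rate $\alpha$. By Corollary 3.8, the capacity is $q\ln K/\alpha$.

If $q\ln K\le\alpha$, every extension with bounded rewards has an optimal stationary policy for almost every target. This includes the case of equality. There the exceptional set is always null, although its dimension can be arbitrarily close to one.

Now let $q\ln K>\alpha$. Apply Lemma 3.5 with $\sigma$ uniform and $G(v)=v$. Since $w_{n+1}-u_n\le K^{-n}$, for every $v\in[0,1)$,

$$\beta(v)\ge P\Big(\sup_n\,(\alpha S_{n+1}-n\ln K)<\ln\bar r\Big),$$

where the $S_n$ are the jump times of a Poisson process of rate $q$. By the law of large numbers, the right side tends to $1$ as $\bar r\to\infty$.

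Given $\delta>0$, choose $\bar r$ large and $\eta$ small. We obtain a PDMDP with constant jump rate, constant discount rate and bounded rewards in which, for **every** $\lambda\in[0,1)$:

- no policy is optimal;
- the infimum of the risk is at most $\delta$;
- every stationary policy attaining the minimum in the optimality equation has risk at least $1-\delta$.

In this model $0\le R\le1$, so all other targets are trivial.

**Example 4.2.** (Postponing hazardous work) Consider a CTMDP with $\alpha=1$ and $A=\{0,1\}$. Its states are the pairs $(n,j)$, with $n\ge0$ and $j\in\{0,1\}$, together with an absorbing state $\partial$ that pays nothing. In $(n,j)$ the reward rate is $j$ and the jump rate is $50(n+1)$. Put $\epsilon_n=4^{-n-1}$. Under action $a$, the next state is $\partial$ with probability $a\epsilon_n$, and $(n+1,a)$ otherwise.

The rates grow linearly, so the process is non-explosive. All assumptions of [5, Theorem 3.10] hold. We show that no policy is optimal from $(0,0)$ for any $\lambda\in[1/2,3/4]$.

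The remaining target satisfies $\dot\Lambda=\Lambda-j$, so its speed is at most $1$ while it lies in $[0,1]$. Call stage $n$ *short* if it lasts less than $1/10$. It fails to be short with probability $e^{-5(n+1)}\le\epsilon_n/10$.

Suppose that $X_n\ne\partial$ and $\Lambda_n\in[1/4,3/4]$.

- Under action $1$, a short stage followed by absorption gives $R\le\lambda$. The conditional risk is therefore at least $0.9\,\epsilon_n$.
- Take action $0$ now and action $1$ forever after. If stages $n$ and $n+1$ are short, then $\Lambda_{n+2}<1$, and the target is exceeded unless absorption occurs. The conditional risk is at most $2\epsilon_n/10+\sum_{k>n}\epsilon_k<0.6\,\epsilon_n$.

So an optimal deterministic policy almost surely takes action $0$ at every such stage.

With probability at least $29/30$, all stages before absorption are short. On this event we claim that $\Lambda_n\ge1/2$ for all $n$. First, $\Lambda_1\ge\Lambda_0\ge1/2$. Next, suppose that $\Lambda_n,\Lambda_{n+1}\ge1/2$. The target can decrease during stage $n+1$ only if $a_n=1$. In that case $\Lambda_n>3/4$, and so $\Lambda_{n+2}>3/4-2/10>1/2$. This proves the claim.

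Hence $R\le\lambda$ on this event, and an optimal policy would have risk at least $29/30$. But always choosing action $1$ has risk at most $\epsilon_0/10+\sum_n\epsilon_n<1/2$. This contradiction shows that no optimal policy exists.
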